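# A sharp asymptotic sample size formula for privacy preserving genome-wide association studies

Claude

*Autonomous unpublished manuscript*

## Abstract

**Motivation:** Anyone planning a differentially private genome-wide association study (GWAS) needs to know how many extra participants privacy requires, and how many traits one cohort can support. In the standard guarantees, the cost of privacy grows with the number of SNPs returned and is multiplied by the cost of multiple testing.

**Results:** We show that the two costs add, and we find the constant. Suppose that $T$ case-control traits are scanned at level $\alpha$, and that the squared effects on each trait sum to at most $h^2$ (the heritability, for uncorrelated SNPs and a balanced trait). In the worst case over genetic architectures, the smallest cohort that detects effects of size $\beta$ with power $q$ has size

$$(1+o(1))\,\frac{2\log(1/\alpha)+4\arcsin(\sqrt q)\,h\sqrt T/\mu}{\beta^2}.$$

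Privacy here means $\mu$-Gaussian differential privacy for the removal of one participant, with a negligible additive term. We assume independent participants, common SNPs with known genotype frequencies, and a bound on linkage. The limit is one of small effects and many SNPs, with $\alpha$ at most the reciprocal of the number of tests. The upper bound comes from a linear time algorithm, and the lower bound holds for every mechanism. In this setting privacy costs a vanishing fraction of the cohort exactly when $T=o(\mu^2\log^2(1/\alpha))$.

## 1 Introduction

Published association statistics can reveal who took part in a study (Homer *et al.*, 2008). Differential privacy limits this risk, but it has been regarded as expensive for GWAS because the genome has so many coordinates. Simmons and Berger (2016) made the private selection of a few top SNPs fast and accurate. They identified lost utility as a main obstacle to adoption, and looked ahead to medical databases that answer private queries from many researchers.

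That program faces two difficulties. A polygenic trait can have thousands of significant SNPs, and a database holds many traits. Methods that pay for each returned SNP deteriorate on both counts. It is natural to ask how much of this loss is necessary.

We answer with an asymptotic power calculation. Without privacy, an association becomes detectable when the noncentrality of its $\chi^2$ statistic reaches about $2\log(1/\alpha)$. Under the model and limits of Sections 3.2 and 3.3, privacy raises this threshold by an explicit additive amount. That amount depends on neither the number of SNPs, the number of discoveries nor the size of the cohort.

### 1.1 Previous work

Private selection of SNPs was developed by Uhler *et al.* (2013), Johnson and Shmatikov (2013), Yu *et al.* (2014) and Simmons and Berger (2016). These methods satisfy pure $\epsilon$-differential privacy and divide the budget among the returned SNPs. To select $K$ out of $m$ SNPs with margin $\beta$, the usual analysis asks for a cohort of order $K\log m/(\epsilon\beta)$.

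With relaxed notions of privacy, repeated selection improves $K$ to $\sqrt K$ (Durfee and Rogers, 2019; Dwork *et al.*, 2021). Repeated selection also underlies recent multiple testing procedures for Gaussian differential privacy (Kuang *et al.*, 2026; Xia and Cai, 2023). In our setting $K$ can be as large as $Th^2/\beta^2$, so the resulting cohort size is of order $(h\sqrt T/\mu)\log m/\beta^2$.

Steinke and Ullman (2017) proved that the product $\sqrt K\log m$ is unavoidable for general selection problems. Their hard instances contain far more intermediate effects than a bound on heritability allows. Gu and Cai (2026) study minimax limits for the related problem of private support recovery in sparse regression.

Several of our ingredients have precedents. Paying only for queries near a threshold appears in Bun *et al.* (2017) and Cohen and Lyu (2023). Bounded noise was analyzed by Dagan and Kur (2022), and noise of least Fisher information by Farokhi and Sandberg (2019) and Alghamdi *et al.* (2023). We also use propose-test-release (Dwork and Lei, 2009) and the idea of dropping individuals whose privacy cost is too high (Feldman and Zrnic, 2021).

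Our lower bound is a fingerprinting, or score, argument (Bun *et al.*, 2014; Cai *et al.*, 2023; Dwork *et al.*, 2015). The arcsine transformation plays a similar role in the fingerprinting games of Huang and Moulin (2012).

## 2 Our contributions

We give a mechanism whose asymptotic power curve is explicit (Theorem 1). We then show that no private mechanism has a better worst-case curve, even at a single point (Theorem 2). Both statements assume the model of Section 3.2 and the limit of Section 3.3, and the second also needs enough SNPs to hold the hard instance. Together they give the formula in the abstract (Corollary 3). No sparsity is assumed, and the privacy guarantee holds on every dataset.

The formula has a short informal explanation. In a cohort of size $N$, removing a participant with standardized genotype $x$ changes the statistic $Z_j^2$ by about $2Z_j|x_j|/\sqrt N$. Over the significant SNPs, $\sum_j Z_j^2$ is at most about $Nh^2$. The whole vector of significant $\chi^2$ statistics therefore moves by at most about $2h$, however many there are.

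In the Fisher metric, the distance from never reporting a SNP to reporting it with probability $q$ is $2\arcsin\sqrt q$. With a budget of $\mu/\sqrt T$ per trait, covering this distance takes an interval of $\chi^2$ values of width $4\arcsin(\sqrt q)\,h\sqrt T/\mu$.

To turn this into a proof, we must protect atypical participants and atypical datasets without losing the constant. We must also rule out mechanisms that use individual records in arbitrary ways.

## 3 Methods

### 3.1 Differential privacy

A dataset is a list of $N$ records, any of which may be *blank* (all zeros). Two datasets are neighbors if one is obtained from the other by blanking a record. Replacing a record takes two such steps. Let $\Phi$ be the standard normal distribution function.

**Definition 1.** A pair of distributions $(P,Q)$ is $(\mu,\delta)$-*close* if, for all events $E$,

$$P(E)\le \Phi\big(\Phi^{-1}(Q(E))+\mu\big)+\delta .$$

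A mechanism is $(\mu,\delta)$-*GDP* if its output distributions on every ordered pair of neighbors are $(\mu,\delta)$-close.

For $\delta=0$ this is Gaussian differential privacy (Dong *et al.*, 2022). Section 4.4 relates it to the other usual definitions.

Write $H_\gamma(P,Q)=\sup_E\,(P(E)-\gamma Q(E))$. The map $p\mapsto\Phi(\Phi^{-1}(p)+\mu)$ is concave, so closeness is equivalent to

$$H_\gamma(P,Q)\le H_\gamma(\mathcal N(\mu,1),\mathcal N(0,1))+\delta\qquad\text{for all }\gamma\ge0 .$$

Closeness is therefore preserved by post-processing. It is also preserved by averaging over a variable with the same law on both sides, even if that variable is revealed. The next lemma is the dominating pair argument of Zhu *et al.* (2022).

**Lemma 1.** Suppose the first stage of a computation has $(\mu_1,\delta_1)$-close laws $(P_1,Q_1)$. Suppose the conditional laws of the second stage are $(\mu_2,\delta_2)$-close, except on a set of first-stage outputs of $P_1$-probability $\delta_3$. Then the joint laws $(P,Q)$ are $(\sqrt{\mu_1^2+\mu_2^2},\,\delta_1+\delta_2+\delta_3)$-close.

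**Proof.** Let $p_1,q_1$ be the first-stage densities. Conditioning on the first output $u$ gives

$$H_\gamma(P,Q)=\mathbb E_{u\sim P_1}H_{\gamma q_1(u)/p_1(u)}\big(P(\cdot\mid u),Q(\cdot\mid u)\big).$$

Replacing the second stage by an independent Gaussian pair with shift $\mu_2$ thus lowers $H_\gamma$ by at most $\delta_2+\delta_3$. Now condition on that Gaussian coordinate and replace the first stage in the same way, at cost $\delta_1$. The two Gaussian shifts combine in Euclidean norm. ∎

**Lemma 2.** If $(P,Q)$ is $(\mu,\delta)$-close and $F$ is bounded, then

$$\mathbb E_PF\le \mu^2/2+\log\mathbb E_Qe^F+2\delta\|F\|_\infty .$$

**Proof.** Let $W$ be standard normal, and choose a nondecreasing $f$ such that $f(W)$ has the law of $F$ under $Q$. Closeness gives $P(F>u)\le\Pr(f(W+\mu)>u)+\delta$. Integrating over $u$ gives $\mathbb E_PF\le\mathbb Ef(W+\mu)+2\delta\|F\|_\infty$. Finally, the variational formula for relative entropy gives $\mathbb Ef(W+\mu)\le\mu^2/2+\log\mathbb Ee^{f(W)}$. ∎

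### 3.2 Populations and the allelic test statistic

Fix constants $b\ge1$, $h>0$ and $\lambda\ge b^2(1+h^2)$. A nonblank record is a pair $(x,y)$ with $x\in[-b,b]^m$ and $y\in\{-1,1\}^T$. Here $x_j$ is the standardized genotype at SNP $j$, and $y_t$ is the status for trait $t$.

For statements about accuracy, the records are drawn independently from a population. Each $x_j$ has a known law $\pi_j$ with mean 0 and variance 1. Under Hardy–Weinberg equilibrium with minor allele frequencies at least $f_0$, one can take $b^2=2/f_0$. The *effect* of SNP $j$ on trait $t$ is $\theta_{jt}=\mathbb E[x_jy_t]$. For a balanced trait this is their correlation.

**Definition 2.** A population is *admissible* if

* **(A1)** $\sum_j\theta_{jt}^2\le h^2$ for every $t$;
* **(A2)** the covariance matrix of $(x_1^2,\dots,x_m^2)$ has operator norm at most $\lambda$.

For uncorrelated SNPs and a balanced trait, the sum in (A1) is the additive heritability on the observed scale. Linkage can inflate it, as in LD score regression (Bulik-Sullivan *et al.*, 2015). By the Cauchy–Schwarz inequality it never exceeds the operator norm of the SNP correlation matrix.

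Condition (A2) holds for a suitable $\lambda$ if, for example, each SNP is independent of all but a bounded number of others. The traits may depend on one another arbitrarily.

For one trait, the score of SNP $j$ is

$$Z_j=\frac1{\sqrt N}\Big|\sum_{i=1}^Nx_{ij}y_i\Big| .$$

With equally many cases and controls and Hardy–Weinberg genotypes, $Z_j^2$ is the allelic test statistic with the known allele frequency in its denominator. Blanking a record changes $Z_j$ by at most $|x_j|/\sqrt N$.

### 3.3 Measuring performance

A mechanism reports a list of SNP–trait pairs. It has *level* $\alpha$ if, in every admissible population, each pair with $\theta_{jt}=0$ is reported with probability at most $\alpha$. It has *power $q$ at $\beta$* if, in every admissible population, each pair with $|\theta_{jt}|\ge\beta$ is reported with probability at least $q$. Put

$$\ell=\log(1/\alpha),\qquad g=\frac{h\sqrt T}{\mu},\qquad k=\frac{N}{2\ell+g}.$$

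All limits are along sequences of studies that satisfy

$$\alpha\to0,\qquad mT\le1/\alpha,\qquad \alpha\le\mu=O(1).\tag{R1}$$

The two theorems also assume

$$k/\ell^5\to\infty,\qquad g/\sqrt\ell\to\infty.\tag{R2}$$

The first part of (R2) says that detectable effects, which have size about $k^{-1/2}$, are small. The second says that $g$ exceeds the sampling fluctuation of a borderline $\chi^2$ statistic. Corollary 3 does not need the second part.

### 3.4 The angular response

Fix $0<\eta\le1/100$, and put $\kappa=\eta^3/(20b)$ and $\iota=\kappa/\ell$. Write $[u]_a^{a'}$ for $u$ clipped to $[a,a']$. With $W$ a standard Laplace variable, define

$$G(\phi)=\mathbb E\,[\phi+\iota W]_0^\pi,\qquad r(\phi)=\sin^2\big(G(\phi)/2\big).$$

The function $G$ is increasing and 1-Lipschitz, and it lies within $\iota$ of $[\phi]_0^\pi$. Since $G(-\kappa)\le\iota e^{-\kappa/\iota}/2$, we have $r(-\kappa)\le\alpha^2$ for small $\alpha$.

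Both $G$ and $\pi-G$ are convolutions of nonnegative functions with a density whose logarithm is $1/\iota$-Lipschitz. Hence $G'\le\min(G,\pi-G)/\iota$, and

$$(\operatorname{logit}r)'=2G'/\sin G\le\pi/\iota.\tag{1}$$

For a vector of angles $\phi$, let $\mathrm{Ber}(\phi)$ be the law of a list that contains each $j$ independently with probability $r(\phi_j)$. The next lemma says that such a list is almost as private as $\phi$ plus standard Gaussian noise. Its proof is a Skorokhod embedding. Smith and Thakurta (2022) also use Brownian motion to analyze Gaussian privacy.

**Lemma 3.** Suppose $\|\phi-\phi'\|_2\le\rho$ and $(\pi/\iota)\|\phi-\phi'\|_\infty\le\Lambda\le\eta/2$. Then $(\mathrm{Ber}(\phi),\mathrm{Ber}(\phi'))$ is $\big((1+\eta)\rho,\ \exp(-\eta^2\rho^2/(4\Lambda^2))\big)$-close.

**Proof.** Let $p_j=r(\phi_j)$ and $p_j'=r(\phi_j')$. By (1), their logits differ by some $D_j\le\Lambda$. Coordinates with $D_j=0$ can be ignored.

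On the interval between the two logits, $v=p(1-p)$ varies by a factor of at most $e^\Lambda$. The relative entropy $\mathrm{KL}_j$ of the two Bernoulli laws is at most $D_j^2\max v/2$. The derivative of $2\arcsin\sqrt p$ with respect to the logit is $\sqrt v$, so $|\phi_j-\phi_j'|\ge D_j\min\sqrt v$. Thus

$$2\,\mathrm{KL}_j\le e^\Lambda(\phi_j-\phi_j')^2\qquad\text{and}\qquad 2\,\mathrm{KL}_j\le D_j^2/4.\tag{2}$$

Let $X$ be a Brownian motion with drift $1/2$ under $P$ and $-1/2$ under $Q$. Its likelihood ratio process is $e^{X}$. For each $j$ in turn, run $X$ until its increment reaches either $\log(p_j/p_j')$ or $\log((1-p_j)/(1-p_j'))$. Include $j$ in the first case. These two likelihood ratios determine the exit probabilities, so the list has law $\mathrm{Ber}(\phi)$ under $P$ and $\mathrm{Ber}(\phi')$ under $Q$.

The durations $\tau_j$ are independent, and Wald's identity gives $\mathbb E_P\tau_j=2\,\mathrm{KL}_j$. Any other starting point inside the same interval corresponds to another Bernoulli pair with logit difference $D_j$. By (2), the expected remaining time is therefore always at most $\Lambda^2$. The Markov property and induction then give $\mathbb E_P\tau_j^n\le n!\,\Lambda^{2(n-1)}\mathbb E_P\tau_j$.

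With $a=\eta/(4\Lambda^2)$ and $\tau=\sum_j\tau_j$, it follows that

$$\mathbb E_Pe^{a\tau}\le\exp\Big(\frac{ae^\Lambda\rho^2}{1-\eta/4}\Big)\le\exp\big(a(1+\eta)\rho^2\big).$$

Put $\tau_*=(1+\eta)^2\rho^2$. Markov's inequality gives $P(\tau>\tau_*)\le e^{-a\eta\rho^2}$. The event that $\tau\le\tau_*$ and the list lies in a given set is determined by the path up to time $\tau_*$. The two laws of that path are $(\sqrt{\tau_*},0)$-close, by the Neyman–Pearson lemma. ∎

### 3.5 The angular method

Each trait receives the budget $\nu=\mu/\sqrt T=h/g$. Define

$$z_0=\sqrt{2\ell},\qquad R=\sqrt{2\ell+g},\qquad s=\frac{\eta g}R,\qquad \sigma=\frac b{\eta\nu\sqrt N},\qquad B=\frac{\kappa^2h^2k}4 .$$

Here $z_0$ is the usual significance threshold to first order, $R$ is the scale of a borderline score, and $s$ is a safety margin. Under (R2),

$$s\to\infty,\qquad z_0+s\ge\eta R,\qquad N=kR^2,\qquad s\sqrt N=\frac{\eta h\sqrt k}\nu,\qquad \sigma=O(s/\sqrt k).\tag{3}$$

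The final list is drawn with the angles

$$\phi(z)=\left[\frac{z^2-(z_0+6s)^2}{2(1+10\eta)g}-\kappa\right]_{-\kappa}^{\pi}.$$

This function is constant below $z_0+6s$ and above $2.9R$.

A participant with rare alleles at many borderline SNPs has too much influence on this list. To find such participants, we first draw a small private sample of high scoring SNPs, called the *probe*. Its angles are

$$\psi(z)=-\kappa\ \text{ for } z\le z_0+4s,\qquad \psi(z)=\kappa\min(z/R,3)\ \text{ for } z\ge z_0+5s,$$

with linear interpolation in between. The function $\psi$ is $4\kappa/s$-Lipschitz. For large $\ell$, expanding the sine and using $z_0+s\ge\eta R$ gives

$$1-\eta\ \le\ \frac{r(\psi(z))}{\kappa^2\min(z/R,3)^2/4}\ \le\ 1+\eta.\tag{4}$$

The upper bound holds for $z\ge z_0+4s$, and the lower bound for $z\ge z_0+5s$.

---

**Algorithm 1.** The angular method for one trait

**Require:** A dataset and the public parameters above.

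**Ensure:** A list of SNPs.

1. Let $Z_*$ be the $\lceil5h^2k/\eta^2\rceil$-th largest score, or 0 if there are fewer SNPs. If $Z_*+\mathcal N(0,\sigma^2)>z_0+2s$, **return** the empty list.
2. Draw the probe $J\sim\mathrm{Ber}(\psi(Z_1),\dots,\psi(Z_m))$. For this trait, blank every record with $\sum_{j\in J}x_j^2>(1+7\eta)B$.
3. Let $d$ be $b/\sqrt N$ times the number of records blanked in step 2. If $d+\mathcal N(0,\sigma^2)>\eta s/2$, **return** the empty list.
4. Recompute the scores $\tilde Z_j$, with the same $N$. **Return** a draw from $\mathrm{Ber}(\phi(\tilde Z_1),\dots,\phi(\tilde Z_m))$.

---

Step 1 privately estimates an order statistic, as the adaptive boundary of Simmons and Berger (2016) does. The algorithm uses $O(Nm)$ arithmetic operations, and it always satisfies $|\tilde Z_j-Z_j|\le d$.

## 4 Results

Below, $c$ and $C$ are positive constants that depend only on the fixed parameters, including $\eta$. All claims are for sufficiently late terms of the sequence.

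### 4.1 Privacy and power of the angular method

**Theorem 1.** Assume (R1) and (R2), and fix $\xi>0$. For a sufficiently small fixed $\eta$, running Algorithm 1 on each of the $T$ traits has the following properties.

1. It is $(\mu,\exp(-k^{3/5}))$-GDP. This holds on all datasets, even if the traits are chosen adaptively.
2. For traits fixed in advance, it has level $\alpha$.
3. For traits fixed in advance and every fixed $q\in(0,1]$, it has power $q-o(1)$ at any $\beta$ with
$$N\beta^2\ge2\ell+(4\arcsin\sqrt q+\xi)\,g .$$

**Proof.** Given a dataset $D$, define the *load* of a genotype $x$ by

$$L(x)=\sum_jr(\psi(Z_j))\,x_j^2 .$$

This is the expectation, over $J$, of the sum tested in step 2. That sum has independent terms in $[0,b^2]$, so Chernoff's bounds give the following fact.

> (∗) A fixed genotype with $L(x)\le(1+6\eta)B$ is rejected with probability at most $e^{-ck}$. A fixed genotype with $L(x)>(1+8\eta)B$ is accepted with probability at most $e^{-ck}$.

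*Privacy.* Fix neighbors $D,D'$, in either order. Let $x$ be the genotype of the record that is blank in only one of them. Scores, loads and probabilities of exceptional events refer to $D$. We treat both noisy tests and the probe as released.

Step 1 is $(\eta\nu,0)$-close, because $Z_*$ has sensitivity $b/\sqrt N$. Given $J$, the same is true of step 3.

Consider step 2. If $Z_*>z_0+3s$, then by (3) this step is reached with probability at most $e^{-ck}$. Otherwise the probe angles of $D$ and $D'$ differ in at most $5h^2k/\eta^2$ coordinates. Each differs by at most

$$\frac{4\kappa b}{s\sqrt N}=\frac{4\kappa b\nu}{\eta h\sqrt k}.$$

Their Euclidean distance is thus at most $10\kappa b\nu/\eta^2=\eta\nu/2$. Apply Lemma 3 with $\rho=\eta\nu/2$ and $\Lambda=C\ell\nu/\sqrt k=o(1)$. It shows that step 2 is $(\eta\nu,e^{-ck/\ell^2})$-close.

Consider step 4. If $x$ is rejected, the two filtered datasets are identical. Otherwise, by (∗) and step 3, we may exclude events of total probability $2e^{-ck}$ and assume

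$$L(x)\le(1+8\eta)B,\qquad d\le\eta s .$$

The filtered scores $\tilde Z_j$ and $\tilde Z_j'$ then both lie within $2\eta s$ of $Z_j$. Their angles can differ only if $z_0+5s\le Z_j\le3R$, and in that case

$$|\phi(\tilde Z_j)-\phi(\tilde Z_j')|\le\frac{(1+\eta)Z_j|x_j|}{(1+10\eta)g\sqrt N}\le\frac{C\nu}{\sqrt k}.$$

By (4), the sum of $Z_j^2x_j^2$ over these SNPs is at most

$$\frac{4R^2L(x)}{(1-\eta)\kappa^2}\le\frac{1+8\eta}{1-\eta}\,h^2N .$$

The Euclidean distance between the angle vectors is therefore at most

$$\rho=\frac{1+\eta}{1+10\eta}\sqrt{\frac{1+8\eta}{1-\eta}}\;\nu .$$

For $\eta\le1/100$ we have $(1+\eta)\rho\le(1-\eta)\nu$. By Lemma 3, step 4 is $((1-\eta)\nu,e^{-ck/\ell^2})$-close.

Since $3\eta^2+(1-\eta)^2\le1$, Lemma 1 shows that one run is $(\nu,Ce^{-ck/\ell^2})$-GDP. By the same lemma, $T$ adaptive runs are $(\mu,CTe^{-ck/\ell^2})$-GDP. The additive term is at most $\exp(-k^{3/5})$, because $T\le e^\ell$ and $k/\ell^5\to\infty$.

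*Level.* Fix a trait and write $\zeta_j=\sqrt N|\theta_j|$. The summands $x_{ij}y_i$ are bounded and have variance at most 1, and $z_0^3/\sqrt N\to0$. Bernstein's inequality gives

$$\Pr(|Z_j-\zeta_j|>z_0+1)\le\alpha/2.\tag{5}$$

If $Z_j\le z_0+1$ and $d\le\eta s$, then $\phi(\tilde Z_j)=-\kappa$. Step 3 is passed with $d>\eta s$ with probability at most $e^{-ck}$. A null SNP is therefore reported with probability at most $\alpha/2+e^{-ck}+\alpha^2\le\alpha$.

*Power.* Call SNP $j$ *lucky* if $Z_j>\max(z_0+s,(1+\eta)\zeta_j)$. By (5), the expected number of lucky SNPs with $\zeta_j\le1$ is at most $m\alpha\le1$.

By (A1), at most $h^2kR^2$ SNPs have $\zeta_j>1$. Such a SNP is lucky only if $Z_j-\zeta_j\ge\eta^2R/2$. By Hoeffding's inequality this has probability at most $2e^{-cR^2}$. Since $R\to\infty$, there is an event $\mathcal E$ of probability $1-o(1)$ on which only $o(k)$ SNPs are lucky.

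A SNP with $Z_j>z_0+s$ that is not lucky has $\zeta_j\ge\eta R/2$. There are at most $4h^2k/\eta^2$ of these. Hence $Z_*\le z_0+s$ on $\mathcal E$, and step 1 is passed with probability $1-o(1)$.

Put $w_j=\min(\zeta_j^2/R^2,9)$. These weights are not random, and $\sum_jw_j\le h^2k$. On $\mathcal E$, inequality (4) and the bound $m\alpha^2\le1$ give, for every $x$,

$$L(x)\le(1+\eta)^3\frac{\kappa^2}4\sum_jw_jx_j^2+o(k).$$

For a random participant, $\sum_jw_jx_j^2$ has mean at most $h^2k$. By (A2), its variance is at most $9\lambda h^2k$. It therefore exceeds $(1+\eta)h^2k$ with probability at most $C/k$. When it does not, and $\mathcal E$ holds, the load is at most $(1+6\eta)B$. By (∗),

$$\mathbb E[d\,\mathbf 1_{\mathcal E}]\le C\sqrt N/k=CR/\sqrt k=o(s),$$

where the last step uses $R^2/g=O(\sqrt\ell)$. So with probability $1-o(1)$, step 3 is passed and $d\le\eta s$.

Since $s\to\infty$, any given SNP has $\tilde Z_j\ge\zeta_j-s$ with probability $1-o(1)$. It is thus reported with probability at least $q-o(1)$ provided that

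$$\zeta_j\ge s+\sqrt{(z_0+6s)^2+2(1+10\eta)(2\arcsin\sqrt q+\kappa)\,g}.$$

Because $sR=\eta g$, the square of the right side is $2\ell+(4\arcsin\sqrt q+O(\eta))g$, with an absolute implied constant. Taking $\eta$ small in terms of $\xi$ completes the proof. ∎

### 4.2 A matching lower bound

The hard populations are the usual case-control model, in which SNPs are independent given disease status. The traits are independent uniform signs. Each SNP $j$ is assigned a trait $t(j)$ and a number $\theta_j\in[0,1/b]$. Given $y$, the genotypes are independent, and $x_j$ has law

$$\big(1+\theta_j\,y_{t(j)}\,x\big)\,\pi_j(dx).\tag{6}$$

Then $x_j$ has marginal law $\pi_j$. Its effect is $\theta_j$ on trait $t(j)$ and zero on the other traits.

Such a population is admissible whenever (A1) holds. Indeed, the average conditional covariance of the squared genotypes given $y$ is diagonal, with entries at most $b^2$. The covariance of their conditional means has one rank-one block for each trait, of norm at most $b^2h^2$.

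We first record the classical constraint, which does not involve privacy.

**Lemma 4.** Suppose $\alpha\to0$, $z_0^3/\sqrt N\to0$ and $s'\to\infty$. Consider two populations of the form (6) that differ only in $\theta_j$. Let $\theta_j=0$ in the first and $\sqrt N\theta_j\le\max(z_0-s',0)$ in the second. Then any test on $N$ records that rejects with probability at most $\alpha$ under the first rejects with probability $o(1)$ under the second, uniformly.

**Proof.** We may assume that $\theta_j>0$ in the second population. Under that population, the log likelihood ratio $\sum_i\log(1+\theta_jx_{ij}y_{i,t(j)})$ has variance $O(z_0^2)$ and mean

$$N\theta_j^2/2+o(1)\le\ell-s'z_0/2+o(1).$$

By Chebyshev's inequality it exceeds $\ell-s'z_0/4$ with probability $o(1)$. Off this event, the probability of rejection is at most $\alpha\exp(\ell-s'z_0/4)=o(1)$. ∎

**Theorem 2.** Assume (R1), (R2) and $m/(Tk)\to\infty$. Fix $q\in(0,1)$. If a $(\mu,\delta)$-GDP mechanism with $\delta\le1/N$ has level $\alpha$ and power $q$ at $\beta$, then

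$$N\beta^2\ge2\ell+(4\arcsin\sqrt q-o(1))\,g .$$

**Proof.** Put $\Theta=2\arcsin\sqrt q$, and suppose the claim fails along a subsequence. Increasing $\beta$ preserves the hypothesis, so we may assume

$$N\beta^2=2\ell+(2\Theta-\xi)g$$

for a fixed $\xi\in(0,\Theta)$. Fix a small $\eta$, and define $R$ and $s$ as in Section 3.5.

*The prior.* Let

$$\beta_0=\frac{\max(z_0-s,0)}{\sqrt N},\qquad f(\theta)=\max\Big(\theta,\frac s{\sqrt N}\Big),\qquad I=\int_{\beta_0}^\beta f(\theta)\,d\theta .$$

By (3), $f$ is of order $k^{-1/2}$ throughout $[\beta_0,\beta]$. Also,

$$2NI\le N\beta^2-N\beta_0^2+2s^2\le(2\Theta-\xi+4\eta)\,g.\tag{7}$$

Take the probability density $c_0/f(\theta)$ on $[\beta_0,\beta]$, where $c_0$ is the normalizing factor. Under this density, $\mathbb Ef(\theta)^2=c_0I$.

Assign $n=\lfloor(1-\eta)h^2/(c_0I)\rfloor$ SNPs to each trait, and draw their effects independently from this density. All other SNPs are null. There are enough SNPs because $n$ is of order $k$. From now on, sums over $j$ run over the $Tn$ assigned SNPs. Put

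$$\bar V=Tnc_0I=(1-\eta-o(1))\,Th^2 .$$

By Hoeffding's inequality, with probability at least $1-Te^{-ck}=1-o(1)$, the squared effects on every trait sum to at most $h^2-\beta^2$. On this event, any single effect can be reset to any value in $[0,\beta]$ and the population remains admissible.

Let $M_j$ indicate that the pair $(j,t(j))$ is reported. Let $p_j(\theta)$ be its expectation when $\theta_j=\theta$ and the other effects are drawn from the prior. This is a polynomial in $\theta$. The power assumption and Lemma 4 give, uniformly in $j$,

$$p_j(\beta)\ge q-o(1),\qquad p_j(\beta_0)=o(1).\tag{8}$$

*The output is correlated with the participants.* Define

$$u_{ij}=\frac{x_{ij}y_{i,t(j)}}{1+\theta_jx_{ij}y_{i,t(j)}},\qquad a_j=\frac{f(\theta_j)\,(M_j-p_j(\theta_j))}{\sqrt{p_j(\theta_j)(1-p_j(\theta_j))+\eta^2}},$$

and let $S_i=\sum_ja_ju_{ij}$ and $V=\sum_ja_j^2$. Then $|a_j|\le C/\sqrt k$ and $\mathbb EV\le\bar V$. Given the effects and $y_i$, the variables $u_{ij}$ are independent over $j$ and bounded, with mean 0 and variance $1+o(1)$.

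The sum $\sum_iu_{ij}$ is the derivative of the log likelihood in $\theta_j$. Therefore

$$\mathbb E\Big[(M_j-p_j(\theta_j))\sum_iu_{ij}\ \Big|\ \theta_j\Big]=p_j'(\theta_j).$$

Put $\Psi_\eta(p)=\int_0^p(v(1-v)+\eta^2)^{-1/2}dv$. When we integrate over $\theta_j$, the factor $f$ in $a_j$ cancels against the prior density. By (8),

$$\sum_{i=1}^N\mathbb ES_i=c_0\sum_j\big[\Psi_\eta(p_j(\beta))-\Psi_\eta(p_j(\beta_0))\big]\ge\frac{\bar V}I\big(\Psi_\eta(q)-o(1)\big).\tag{9}$$

No monotonicity of $p_j$ is needed here.

*Privacy limits this correlation.* Let $P$ be the joint law of the effects, record $i$ and the output. Let $Q$ be their joint law when the mechanism is run with record $i$ blanked. The pair $(P,Q)$ is $(\mu,\delta)$-close. Set $\omega=\mu/\sqrt{\bar V}$ and

$$F=\omega S_i-(1+\eta)\,\omega^2V/2 .$$

Under $Q$, record $i$ is independent of the output given the effects. Moreover, $\omega a_ju_{ij}=o(1)$ uniformly. Conditioning on the effects, the output and $y_i$, we get

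$$\mathbb E_Q\big[e^{\omega S_i}\mid\cdot\,\big]\le\prod_j\exp\big((1+\eta)\,\omega^2a_j^2/2\big).$$

Hence $\mathbb E_Qe^F\le1$.

We also have $\|F\|_\infty\le C\mu\sqrt{Tk}$ and $\delta\le1/(gk)$, so $\delta\|F\|_\infty=o(\mu^2)$. Lemma 2 now gives

$$\omega\,\mathbb E_PS_i\le\mu^2/2+(1+\eta)\mu^2/2+o(\mu^2).$$

It follows that $\mathbb E_PS_i\le(1+\eta)\mu\sqrt{\bar V}$.

*Comparison.* Summing over $i$ and using (9), we obtain

$$NI\ge\big(\Psi_\eta(q)-o(1)\big)\frac{\sqrt{1-\eta}}{1+\eta}\,g .$$

Together with (7), this implies

$$2\Theta-\xi+4\eta\ge2\Psi_\eta(q)\frac{\sqrt{1-\eta}}{1+\eta}.$$

As $\eta\to0$, $\Psi_\eta(q)$ increases to $\Theta$. This contradicts $\xi>0$. ∎

### 4.3 The required cohort size

**Corollary 3.** Fix $q\in(0,1)$. Assume (R1), $\beta^2\ell^5\to0$ and $m\beta^2/T\to\infty$. Put

$$N_0=\frac{2\log(1/\alpha)+4\arcsin(\sqrt q)\,h\sqrt T/\mu}{\beta^2},$$

and let $e^{-1/\beta}\le\delta\le1/N_0$. The smallest $N$ for which a $(\mu,\delta)$-GDP mechanism has level $\alpha$ and power $q$ at $\beta$ is $(1+o(1))N_0$. The upper bound does not need $m\beta^2/T\to\infty$.

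**Proof.** Fix a small $\xi'>0$. For the upper bound, take $N=\lceil(1+\xi')N_0\rceil$. Decrease $\mu$ if necessary so that $g\ge\ell^{3/4}$. This strengthens privacy and changes $N_0$ by a factor $1+o(1)$. Now $k$ is of order $\beta^{-2}$, so (R2) holds and $\exp(-k^{3/5})\le\delta$. Apply Theorem 1 with a small $\xi$ and a target power slightly above $q$.

For the lower bound, a mechanism can ignore extra records, so it suffices to exclude $N=\lfloor(1-\xi')N_0\rfloor$. Along subsequences with $g/\sqrt\ell\to\infty$, Theorem 2 does this. Along subsequences with $g=O(\sqrt\ell)$, we have $z_0-\sqrt N\beta\to\infty$. Lemma 4, applied to a population with a single effect $\beta$, then shows that the power is $o(1)$. ∎

Without privacy, Lemma 4 and the ordinary test give a cohort size of $(1+o(1))2\ell/\beta^2$. Under the assumptions of Corollary 3, the ratio of the private to the non-private size therefore tends to one if and only if $T=o(\mu^2\ell^2)$.

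To illustrate the scale, take $\alpha=10^{-10}$, $h^2=1/2$, $\mu=1$ and $q=0.8$. The numerator of $N_0$ is about $46.1+3.13\sqrt T$, and its two terms are equal near $T=216$. These figures evaluate the limiting formula and are not finite-sample guarantees.

### 4.4 Comparison with other privacy definitions

A mechanism is $(\epsilon,\delta)$-differentially private if $H_{e^\epsilon}\le\delta$ on all neighbors. Since

$$H_{e^\epsilon}(\mathcal N(\mu,1),\mathcal N(0,1))\le\Phi(\mu/2-\epsilon/\mu),$$

this follows from $(\mu,\delta/2)$-GDP with $\mu=\epsilon/\sqrt{2\log(1/\delta)+\epsilon}$. For example, take $\epsilon$ fixed, $\delta=N^{-2}$ and $\log N=O(\ell)$. In the setting of Corollary 3, any $T=o(\ell)$ traits can then be scanned with $1+o(1)$ times the non-private cohort.

Conversely, $(\epsilon,\delta)$-differential privacy implies $(\mu,\delta)$-GDP with $\mu=2\Phi^{-1}(e^\epsilon/(1+e^\epsilon))$, so Theorem 2 applies. For bounded $\epsilon$, the privacy terms in these two bounds differ by a factor of order $\sqrt{\log(1/\delta)}$.

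Pure differential privacy ($\delta=0$), as used by Simmons and Berger (2016), cannot give the same dependence on $T$. This follows from a standard packing argument.

**Proposition 4.** Let $\beta\le\min(h,1/b)$, $n=\lfloor h^2/\beta^2\rfloor$ and $m_0=\lfloor m/(Tn)\rfloor\ge1$. A pure $\epsilon$-differentially private mechanism with level $\alpha$ and power $q$ at $\beta$ requires

$$\epsilon N\ge Tn\Big(q\log\frac1{\alpha+1/m_0}-\log2\Big).$$

**Proof.** We may assume $\alpha+1/m_0<1$. In (6), give each trait $n$ groups of $m_0$ SNPs. In each group, independently choose one uniformly random SNP to have effect $\beta$.

Every output law is at most $e^{\epsilon N}$ times the output law on the blank dataset. The mutual information between the choices and the output is therefore at most $\epsilon N$.

The chosen SNP of a group is reported with probability at least $q$. An independent uniform SNP of that group is reported with probability at most $\alpha+1/m_0$. By data processing, the information about each choice is at least the expression in parentheses. The choices are independent, so the total information is at least the sum of these terms. ∎

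## 5 Conclusion

In the model studied here, the asymptotic worst-case price of privacy is set by the total squared effect $Th^2$ across the traits released. A trait can have more discoveries only if they are weaker, and the two changes offset each other on the $\chi^2$ scale. A single mechanism attains the best worst-case power curve in the limit: it reports each SNP with a probability that rises as a squared sine of its test statistic.

The results have limits. They are asymptotic, the constants in the auxiliary steps are not tuned, and we have not tested the method on real cohorts. We assume known genotype frequencies and do not treat relatedness or population stratification. Strong linkage increases $h^2$, and with it the cost. Finally, the constant is exact only for Gaussian differential privacy with a negligible additive term. We have not determined it for Gaussian privacy with $\delta=0$, or for a single pair $(\epsilon,\delta)$.

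## References

Alghamdi,W. *et al.* (2023) Schrödinger mechanisms: optimal differential privacy mechanisms for small sensitivity. *ISIT*.

Bulik-Sullivan,B. *et al.* (2015) LD Score regression distinguishes confounding from polygenicity in genome-wide association studies. *Nat. Genet.*, **47**, 291–295.

Bun,M. *et al.* (2014) Fingerprinting codes and the price of approximate differential privacy. *STOC*.

Bun,M. *et al.* (2017) Make up your mind: the price of online queries in differential privacy. *SODA*.

Cai,T.T. *et al.* (2023) Score attack: a lower bound technique for optimal differentially private learning. arXiv:2303.07152.

Cohen,E. and Lyu,X. (2023) The target-charging technique for privacy analysis across interactive computations. *NeurIPS*.

Dagan,Y. and Kur,G. (2022) A bounded-noise mechanism for differential privacy. *COLT*.

Dong,J. *et al.* (2022) Gaussian differential privacy. *J. R. Stat. Soc. B*, **84**, 3–37.

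Durfee,D. and Rogers,R. (2019) Practical differentially private top-k selection with pay-what-you-get composition. *NeurIPS*.

Dwork,C. and Lei,J. (2009) Differential privacy and robust statistics. *STOC*.

Dwork,C. *et al.* (2015) Robust traceability from trace amounts. *FOCS*.

Dwork,C. *et al.* (2021) Differentially private false discovery rate control. *J. Priv. Confid.*, **11**.

Farokhi,F. and Sandberg,H. (2019) Ensuring privacy with constrained additive noise by minimizing Fisher information. *Automatica*, **99**, 275–288.

Feldman,V. and Zrnic,T. (2021) Individual privacy accounting via a Rényi filter. *NeurIPS*.

Gu,J. and Cai,T.T. (2026) Learning sparse support under differential privacy: adaptive algorithms and minimax limits. arXiv:2610.05867.

Homer,N. *et al.* (2008) Resolving individuals contributing trace amounts of DNA to highly complex mixtures using high-density SNP genotyping microarrays. *PLoS Genet.*, **4**, e1000167.

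Huang,Y.-W. and Moulin,P. (2012) On the saddle-point solution and the large-coalition asymptotics of fingerprinting games. *IEEE Trans. Inf. Forensics Secur.*, **7**, 160–175.

Johnson,A. and Shmatikov,V. (2013) Privacy-preserving data exploration in genome-wide association studies. *KDD*, 1079–1087.

Kuang,Q. *et al.* (2026) Gaussian differentially private e-values: construction, threshold calibration, and multiple testing. arXiv:2605.29388.

Simmons,S. and Berger,B. (2016) Realizing privacy preserving genome-wide association studies. *Bioinformatics*, **32**, 1293–1300.

Smith,A. and Thakurta,A. (2022) Fully adaptive composition for Gaussian differential privacy. arXiv:2210.17520.

Steinke,T. and Ullman,J. (2017) Tight lower bounds for differentially private selection. *FOCS*.

Uhler,C. *et al.* (2013) Privacy-preserving data sharing for genome-wide association studies. *J. Priv. Confid.*, **5**, 137–166.

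Xia,X. and Cai,Z. (2023) Adaptive false discovery rate control with privacy guarantee. arXiv:2305.19482.

Yu,F. *et al.* (2014) Scalable privacy-preserving data sharing methodology for genome-wide association studies. *J. Biomed. Inform.*, **50**, 133–141.

Zhu,Y. *et al.* (2022) Optimal accounting of differential privacy via characteristic function. *AISTATS*.
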